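# The Cost of Re-remembering in No-Regret Learning with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanctot et al. (2012) bounded the regret of Counterfactual Regret Minimization (CFR) under two relaxations of well-formed games. One lets merged information sets differ in utility by a skew δ. The other lets a player re-remember what she has forgotten. They left open whether the two can be combined. We show that for CFR they cannot. On one fixed zero-sum game tree, self-play with simultaneous updates has limiting average regret at least 1/6 for every skew in (0, 1/4]. Against an adversary, mean-based rules and regret matching⁺ also have constant average regret, and with constant probability so does chance-sampled CFR at zero skew. We then determine how much tuning can repair. For follow-the-regularized-leader with time-invariant regularizers, on trees with d ≥ 2 decisions from the first merged information set onward, the optimal worst-case dependence on the skew is $\delta^{1/(\lfloor d/2\rfloor+1)}$. Staggered restarts recover linear dependence on δ, at rate $T^{-1/(2d)}$. Our upper bounds assume that merging neither rescales utilities nor renames actions, and their constants depend on the tree.

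## 1 Introduction

Large extensive games are often solved by merging similar information sets and running CFR (Zinkevich et al., 2008) on the result. Many card abstractions cluster each betting round separately (Waugh et al., 2009; Johanson et al., 2013). Such an abstraction has two features at once. Hands that are merged are only approximately alike, and hands merged in one round may be told apart in the next.

Lanctot et al. (2012) treat each feature alone. In their *skew well-formed* games, merged sets may differ in utility by δ, but forgotten information never returns. The average regret of CFR is then $O(\delta+1/\sqrt T)$. In their *nearly well-formed* games, information may return but there is no skew, and the bound is $O(1/\sqrt T)$. Their Section 7 leaves open whether both can be allowed together.

Kroer and Sandholm (2016) sharpened the skew bound and admitted errors in chance probabilities, but they too forbid re-remembering. Their later framework (2018) analyzes the abstraction error of a given strategy profile. CFR is known to have bad rest points in games that are far from well-formed (Lanctot et al., 2012; Bošanský et al., 2016). These results do not say what happens arbitrarily close to a nearly well-formed game.

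This paper shows that the guarantee is discontinuous there. An arbitrarily small skew takes the average regret of CFR from zero to a constant, even in zero-sum self-play. Several standard replacements for regret matching fail against an adversary, and sampling noise can take the place of the skew. If the learner knows δ and regularizes accordingly, the discontinuity disappears, but each round of forgetting and re-remembering still amplifies the error. After m such rounds the best achievable order is $\delta^{1/(m+1)}$, for which we prove matching lower and upper bounds.

## 2 Background

We use the notation of Lanctot et al. (2012). A finite extensive game Γ has terminal histories $Z$, utilities $u_i$ and information partitions $\mathcal I_i$. The actions at $I$ are $A(I)$, and $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. No play visits an information set twice, and chance probabilities are positive.

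For a subset $Y$ of an information set, $Z_Y$ is the set of terminal histories passing through $Y$, and $z[Y]$ is the prefix of $z$ in $Y$. The sequence of player $i$'s information set, action pairs from $h$ to $z$ is $X_i(h,z)$. The sequence of the other players' pairs along all of $z$, excluding chance, is $X_{-i}(z)$. We write $\pi_c$, $\pi_i^\sigma$ and $\pi_{-i}^\sigma$ for the reach probabilities due to chance, to player $i$, and to everyone but $i$, including chance.

A **perfect recall refinement** $\breve\Gamma$, also called the full game, splits each $I\in\mathcal I_i$ into a family $\breve{\mathcal P}(I)$ so that the result has perfect recall. We call $I$ **merged** if $|\breve{\mathcal P}(I)|\ge2$. The **depth** of the abstraction for player $i$ is the largest number of decisions she makes in one play from a merged set onward, counting that set.

Given profiles $\sigma^1,\dots,\sigma^T$ of Γ, the **regret** of player $i$ is
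$$R_i^T=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big),$$
where $\sigma_i'$ ranges over her strategies in Γ. Letting it range over $\breve\Gamma$ gives $\breve R_i^T\ge R_i^T$. Our lower bounds hold for $R_i^T$ and our upper bounds for $\breve R_i^T$.

## 3 Example: Side-Bet Rock-Paper-Scissors

**Side-bet rock-paper-scissors**, SRPS(δ), is a two-player zero-sum game defined for $0\le\delta\le1/4$. Let $\xi=\delta^2/10^4$ and
$$M=\begin{pmatrix}0&-1&1&1\\1&0&-1&0\\-1&1&0&0\\-1&0&0&0\end{pmatrix},\qquad C=\begin{pmatrix}2&-1&-1&0\\-1&2&-1&0\\-1&-1&2&0\\0&0&0&0\end{pmatrix}.$$

Player 2 first chooses $g\in\{0,1\}$ at an information set $G$, where $g=1$ opens the side bet. He then chooses a throw $b\in\{1,\dots,4\}$ at $B_g$. Player 1 sees neither choice. She privately observes a fair coin $s\in\{\pm1\}$ and decides at $E^s$ whether to *decline* or *bet*.

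- If she declines, she chooses a throw $a$ at $K^s$ and receives
$$M_{ab}-\xi g+3\cdot\mathbf 1[s=1].$$
- If she bets, she forgets the coin and chooses $a$ at a single information set $I$. She then remembers the coin, chooses $j\in\{\pm1\}$ at $J^s_a$, and receives
$$M_{ab}-\xi g+\tfrac{\delta}{2}sj+g\big(jC_{ab}+\tfrac13\big)-(1-g).$$

All utilities lie in $[-4,4]$. In the full game she never forgets the coin, so $I$ is the only merged set. Betting is dominated when $s=1$, and hence the abstraction contains a full-game best response to every opponent strategy.

## 4 Counterfactual Regret Minimization

For a subset $Y$ of $I\in\mathcal I_i$, the **counterfactual value** of action $a$ on iteration $t$ is
$$v^t(Y,a)=\sum_{z\in Z_Y:\ z[Y]a\sqsubseteq z}u_i(z)\,\pi_{-i}^{\sigma^t}(z)\,\pi_i^{\sigma^t}(z[Y]a,z).$$
Let $r^t(Y,a)=v^t(Y,a)-\sum_b\sigma^t(I,b)v^t(Y,b)$ and $R^T(Y,a)=\sum_{t\le T}r^t(Y,a)$. Theorem 3 of Zinkevich et al. (2008), applied to $\breve\Gamma$, states that
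$$\breve R_i^T\le\sum_{I\in\mathcal I_i}\ \sum_{\breve I\in\breve{\mathcal P}(I)}\max_aR^{T,+}(\breve I,a).\tag{1}$$

A **local rule** at $I$ chooses $\sigma^t(I)$ deterministically from the earlier vectors $v^\tau(I,\cdot)$. CFR uses **regret matching** (Hart and Mas-Colell, 2000), which plays in proportion to $R^{t-1,+}(I,\cdot)$, and uniformly when that vector is zero. Its play is unchanged by a fixed positive scaling of the values and by action-independent shifts. Since $r^t$ is orthogonal to $R^{t-1,+}$,
$$\|R^{t-1,+}\|_2^2\le\|R^{t,+}\|_2^2\le\|R^{t-1,+}\|_2^2+\|r^t\|_2^2.\tag{2}$$
The left inequality follows from $\langle R^t,R^{t-1,+}\rangle=\|R^{t-1,+}\|_2^2$. In particular, $R^{t,+}\neq0$ from the first nonzero regret onward. With two actions, regret matching therefore plays the leader purely whenever its cumulative lead exceeds $\|R^{t,+}\|_2$.

We also consider four variants.

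- **Regret matching⁺** (Tammelin, 2014) plays in proportion to $Q^t=(Q^{t-1}+r^t)^+$, where $Q^0=0$, and uniformly when this vector is zero.
- A rule is **mean-based** (Braverman et al., 2018) if, at horizon $T$, any action trailing another by more than $\gamma T$ in cumulative value has probability at most γ, where $\gamma\to0$ as $T\to\infty$. Regret matching and Hedge with the usual step sizes are examples.
- A two-action rule is **monotone** if the probability of the first action is a fixed nondecreasing function of its cumulative lead. The function may depend on the information set, the game and $T$. Follow-the-regularized-leader is monotone for every time-invariant regularizer and tie-breaking rule.
- **Chance-sampled CFR** (Zinkevich et al., 2008) draws chance's moves afresh on each iteration and updates regrets only in the sampled part of the tree.

## 5 CFR with Re-remembering

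We first define the class that combines the two relaxations and show that CFR fails on it. We then turn to other local rules.

### 5.1 Skew Nearly Well-formed Games

**Definition 1.** Γ is **δ-nearly well-formed** with respect to $\breve\Gamma$ if the following holds for all $i$, $I\in\mathcal I_i$ and $\breve I,\breve I'\in\breve{\mathcal P}(I)$. There are a bijection $\phi:Z_{\breve I}\to Z_{\breve I'}$, a bijection ψ between the sets of $\mathcal I_i$ met from $\breve I$ onward and those met from $\breve I'$ onward, and a constant $\ell>0$, such that for all $z\in Z_{\breve I}$:

1. $|u_i(z)-u_i(\phi(z))|\le\delta$;
2. $\pi_c(z)=\ell\,\pi_c(\phi(z))$;
3. in Γ, $X_{-i}(z)=X_{-i}(\phi(z))$;
4. in Γ, replacing each pair $(J,a)$ of $X_i(z[\breve I],z)$ by $(\psi(J),a)$ gives $X_i(\phi(z)[\breve I'],\phi(z))$.

When every ψ is the identity, such a game is skew well-formed. When $\delta=0$, it is nearly well-formed. Lanctot et al. also allow utilities to be rescaled and, in nearly well-formed games, actions to be renamed. We omit both, which strengthens our lower bounds and restricts our upper bounds.

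SRPS(δ) is δ-nearly well-formed. The map φ flips the coin, and ψ fixes $I$ and exchanges $J_a^{+1}$ with $J_a^{-1}$. Theorem 3 of Lanctot et al. shows that CFR has no regret in SRPS(0). If their skew bound extended to Definition 1, the limiting average regret in SRPS(δ) would be at most 2δ.

**Theorem 1.** *Let $0<\delta\le1/4$, and let both players run CFR in SRPS(δ) with simultaneous updates. Then*
$$\liminf_{T\to\infty}R_1^T/T\ge1/6.$$
*The exploitability of player 2's average strategy also has limit inferior at least 1/6.*

**Proof sketch.** The players cycle through rock-paper-scissors in step. The term $jC_{ab}$ averages to zero over time, so the skew alone decides the sign $j$, and $J^s_a$ settles on $j=s$. The throws are positively correlated, so the side bet wins a constant for one coin and loses it for the other. These amounts cancel at $I$. At $E^{-1}$ only the loss is seen, and player 1 declines a profitable bet forever. The full proof is in Appendix A. ∎

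### 5.2 Other Local Rules

For the remaining lower bounds we use a zero-sum **stopping game**, $\mathrm{Stop}_m(\delta)$, with $m\ge1$ and $0\le\delta\le1$. Player 1 privately observes a fair coin $s\in\{\pm1\}$. She then chooses *stop* or *go* at the successive information sets
$$E^s,\ I_m,\ J_m^s,\ I_{m-1},\ J_{m-1}^s,\ \dots,\ I_1,\ J_1^s.$$
She thus forgets the coin at each $I_k$ and remembers it at each $J_k^s$.

If she stops, player 2 learns the position in this list and chooses her utility from $\{\pm1\}$. He learns $s$ only if she stops at $E^s$. If she never stops, he chooses $e\in\{\pm1\}$ and she receives $se\delta/2$. Flipping the coin shows that the game is δ-nearly well-formed, with depth $2m$.

**Theorem 2.** *In each case below, for every sufficiently large $T$, player 2 can choose his strategies so that the stated bound holds.*

*(a) Player 1 uses mean-based rules in $\mathrm{Stop}_1(\delta)$, with $\delta>0$ fixed. Then $R_1^T\ge T/64$.*

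*(b) Player 1 uses regret matching⁺ in $\mathrm{Stop}_1(\delta)$, with $\delta>0$ fixed. Then $R_1^T\ge T/12800$.*

*(c) Player 1 uses chance-sampled CFR in $\mathrm{Stop}_1(0)$, and player 2 sees $\sigma_1^t$ but not the $t$-th sample. Then $R_1^T\ge10^{-8}T$ with probability at least 1/50.*

The proof is in Appendix B, and we have not optimized the constants. The game in part (c) is exactly nearly well-formed, so the guarantee for that class does not survive chance sampling.

### 5.3 Rules Tuned to the Skew

The rules above eventually react to an arbitrarily small persistent advantage. A learner who knows δ can regularize enough to prevent this. The next two theorems determine how much that helps.

**Theorem 3.** *Let $m\ge1$, $0<\delta\le1$ and $T\ge5000(m+1)/\delta$. For any monotone rules used by player 1 in $\mathrm{Stop}_m(\delta)$, some sequence of opponent strategies gives*
$$\frac{R_1^T}{T}>\frac{\delta^{1/(m+1)}}{4000(m+1)}.$$

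**Proof sketch.** If the average regret is at most ε, every rule must respond to a lead of order $\varepsilon T$. The skew opens a gap of order $\delta T$ between the leads at $J_1^{+1}$ and $J_1^{-1}$. The opponent then drives the leads at $J_1$ and $I_1$ around a rectangle. Each circuit preserves the gap and adds a constant fraction of it to the gap at $J_2$. There is time for order $1/\varepsilon$ circuits, so for fixed $m$ the final gap has order $\delta T/\varepsilon^m$. That gap becomes regret, which forces $\varepsilon^{m+1}\gtrsim\delta$. See Appendix B. ∎

For the upper bounds, put
$$\mu(Y)=\sum_{z\in Z_Y}\pi_c(z),\qquad q^t(Y,a)=\frac{v^t(Y,a)}{\mu(Y)},\qquad W=\sum_{I\in\mathcal I_i}\mu(I).$$
**Hedge** with step η (Freund and Schapire, 1997) plays $\sigma^t(I,a)\propto\exp(\eta\sum_{\tau<t}q^\tau(I,a))$.

**Theorem 4.** *Let Γ be δ-nearly well-formed with $0<\delta\le1$, $|u_i|\le1$ and depth at most $d\ge1$. Put $m=\lfloor d/2\rfloor$, and let $T\ge\delta^{-2}$. If player $i$ uses Hedge with $\eta=1/(49\,\delta^{1/(m+1)}T)$ at every information set, then against any sequence of opponent strategies in Γ,*
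$$\frac{\breve R_i^T}{T}\le49\,W\,(2+\ln|A_i|)\,\delta^{1/(m+1)}.$$

**Proof sketch.** We compare corresponding information sets in two ways: on single iterations and cumulatively. A cumulative difference is amplified when it becomes a difference in strategy, and hence in single-iteration value. It is not amplified in cumulative value, because Hedge's total gain is essentially a Lipschitz function of its cumulative input. A second decision is needed to turn the single-iteration difference back into a cumulative one. See Appendix C. ∎

Hedge is monotone, so the exponent in Theorems 3 and 4 is optimal for monotone rules. Some restriction on the rule is necessary, as our last result shows.

**Theorem 5.** *Let Γ be δ-nearly well-formed with $|u_i|\le1$ and depth at most $d\ge1$, and let $T=n^d$ for a positive integer $n$. There are local rules, namely Hedge with staggered restarts, such that against any sequence of opponent strategies in Γ,*
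$$\frac{\breve R_i^T}{T}\le5^d\,W\Big(\delta+(1+\ln|A_i|)\,T^{-1/(2d)}\Big).$$

**Remarks.** Without re-remembering, the skew bound of Lanctot et al. for $m$ two-way merges would be $2m\delta$. Taking $\delta=2^{-(m+1)}$ in Theorem 3 instead gives average regret $\Omega(1/m)$ on a tree of size $O(m)$. For monotone rules, an exponentially small skew can therefore cause inverse-linear regret.

## 6 Discussion

In all our examples, a merged set reports a sum over situations that the player has different reasons to enter. A surplus in a situation she avoids can hide a deficit in one she should enter. Without re-remembering, the two situations share their continuation strategy, so their values differ by at most the skew. With re-remembering and exact symmetry, their continuation strategies coincide only because they are computed identically. Skew and sampling both break that coincidence.

Several ingredients come from earlier work. Lee, Kroer and Luo (2021) showed that symmetric CFR self-play in rock-paper-scissors stays on the boundary of the simplex. Nguyen et al. (2026) use a fourth action to move such dynamics away from the uniform start. Kovařík and Lisý (2015) showed that low regret at every node can coexist with high overall regret in simultaneous-move tree search. Steering a learner through its cumulative payoffs is the method of Braverman et al. (2018) and Deng, Schneider and Sivan (2019). The two-sided control of Hedge's gain in Appendix C is standard; see Gofer and Mansour (2016).

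Our results have limits. Only Theorem 1 concerns self-play, and it uses simultaneous updates. We do not know whether alternating CFR⁺ fails in self-play on this class. We also do not know whether local rules can achieve linear dependence on δ with a rate exponent independent of $d$.

## 7 Conclusion

The two relaxations of well-formed games cannot be combined for CFR. Once information may be re-remembered, an arbitrarily small skew can produce constant average regret. Against an adversary, so can chance sampling with no skew, with constant probability. Tuned time-invariant regularization restores continuity, with optimal exponent $1/(\lfloor d/2\rfloor+1)$, and staggered restarts restore linearity at a slower rate.

## Appendix A

In this section we prove Theorem 1. Let $x^1,x^2,\dots$ be the strategies of a regret matcher on four actions that receives the value vector $Mx^t$ on iteration $t$.

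**Lemma A.** *For $t\ge2$, we have $x^t_4=0$ and $\chi^t:=(x^t)^\top Cx^t\in[1/2,2]$. Moreover, $Cx^1=0$ and $\big|\sum_{\tau\le t}(Cx^\tau)_a\big|\le6\sqrt t$ for all $a$ and $t$.*

**Proof.** Since $M$ is antisymmetric, the regret vector is $R^t=M\sum_{\tau\le t}x^\tau$. Thus $R^1=(\frac14,0,0,-\frac14)$, the coordinate $R_4^t$ is always negative, and $R_1^t+R_2^t+R_3^t=\sum_{\tau\le t}x_4^\tau$. By induction, this sum is always $1/4$ and $x_4^t=0$ for $t\ge2$.

By (2), $\|R^{t,+}\|_2\ge1/4$. Three positive numbers with sum $1/4$ have norm less than $1/4$. Hence $x^t$ has at most two nonzero entries for $t\ge2$, and $\chi^t=3\|x^t\|_2^2-1\in[1/2,2]$.

The rows of $C$ sum to zero, so $Cx^1=0$. Each column of $M$ has squared norm at most 3, so (2) gives $R_a^t\le\sqrt{3t}$. Let $v$ consist of the first three coordinates of $R^t-R^1$. Its entries sum to zero and are at most $\sqrt{3t}$, so any two differ by at most $3\sqrt{3t}\le6\sqrt t$.

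The leading $3\times3$ blocks satisfy $C_0=M_0^\top M_0$. The first three coordinates of $\sum_{\tau\le t}Cx^\tau$ therefore form the vector $M_0^\top v$, whose entries are such differences. The fourth coordinate is zero. ∎

Let $\gamma^t$ be the probability of $g=1$ under a two-action regret matcher for which $g=1$ has advantage $\xi-2/3$ on iteration 1 and advantage ξ afterwards. The regret for $g=1$ starts at $\xi/2-1/3$ and grows by ξ per iteration until it is positive. Hence
$$\gamma^t=0\quad\text{for }2\le t\le(48/\delta)^2,\tag{3}$$
because $(48/\delta)^2<1/(3\xi)$.

After iteration 1, the regret for $g=1$ never decreases and that for $g=0$ never increases. So $\gamma^t$ is nondecreasing for $t\ge2$. Once it is positive, the regret for $g=0$ falls at a rate bounded away from zero. Thus $\gamma^t=1$ for all large $t$.

**Proof of Theorem 1.** We claim that on every iteration $t\ge2$:

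- (a) $K^{\pm1}$, $I$, $B_0$ and $B_1$ all play $x^t$;
- (b) $G$ plays $g=1$ with probability $\gamma^t$;
- (c) $J_a^s$ plays $j=s$;
- (d) $E^{\pm1}$ decline.

We use induction on $t$, dropping fixed chance factors from counterfactual values.

On iteration 1 all play is uniform, so the terms containing $j$ vanish in expectation everywhere except at the sets $J_a^s$.

- Each set in (a) receives $Mx^1$ plus a constant. For $B_g$ this uses $-M^\top=M$.
- At $G$, the advantage of $g=1$ is $\xi-\frac12\cdot\frac43$.
- At $J_a^s$, the advantage of $j=s$ is δ, because $Cx^1=0$.
- At $E^s$, the advantage of betting is at most $\frac16-\frac12<0$.

This proves the claim for $t=2$. Now suppose it holds on iterations $2,\dots,t$.

For (a), $K^s$ receives $Mx^t$ plus a constant. So does $B_g$, since player 1 declines. At $I$, the only other term that depends on $a$ is $s\gamma^t(Cx^t)_a$, which cancels between the two coins. All five sets therefore play $x^{t+1}$ next.

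For (b), the advantage of $g=1$ is ξ, since player 1 declines and $B_0$ and $B_1$ agree.

For (c), the regret for $j=s$ remains $\delta/2$, while the regret for $j=-s$ is
$$-\frac\delta2-\delta(t-1)-2s\sum_{\tau=2}^t\gamma^\tau(Cx^\tau)_a.$$
If $t\le(48/\delta)^2$, the sum vanishes by (3). Otherwise, summation by parts with Lemma A and the monotonicity of $\gamma^\tau$ bounds its absolute value by $12\sqrt t$, and $24\sqrt t\le\delta t/2\le\delta(t-1)$. In both cases the regret is negative.

For (d), the advantage of betting is
$$\tfrac\delta2+\gamma^t\big(s\chi^t+\tfrac13\big)-(1-\gamma^t)-3\cdot\mathbf 1[s=1].$$
By Lemma A this is at most $\frac18-\frac16<0$ for $s=-1$, and at most $\frac18+\frac73-3<0$ for $s=1$. This completes the induction.

For large $t$, player 1 therefore earns $\frac32-\xi$. Let $\sigma_1^*$ bet exactly when $s=-1$, throw uniformly on $\{1,2,3\}$, and play $j=s$. Against $\sigma_2^t$ it eventually earns $\frac32-\xi+\frac16+\frac\delta4$. This proves the regret bound.

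Player 2 has perfect recall, so the payoff of $\sigma_1^*$ against his average strategy tends to the same quantity, which is at least $\frac32+\frac16$. By choosing $g=0$ and throwing uniformly on $\{1,2,3\}$, he could hold player 1 to $\frac32$ in the full game. ∎

## Appendix B

In this section we prove Theorems 2 and 3. We first describe what player 2 can do in $\mathrm{Stop}_m(\delta)$.

The **input** of an information set on an iteration is the expected utility of going minus that of stopping, conditional on the coin, and averaged over the coin at $I_k$. It equals the difference of counterfactual values up to a fixed chance factor. The **lead** is the cumulative input. We write $J_k$ for the position shared by $J_k^{+}$ and $J_k^{-}$.

Player 2 knows $\sigma_1^t$. By mixing, he can set the expectation of $e$ and of each stopping utility anywhere in $[-1,1]$. He chooses them from the end of the game backwards. At a given position, let $c_+$ and $c_-$ be the values of going under the two coins. He **pushes** the position by $y$ by setting its stopping utility to $(c_++c_-)/2-y$. This gives input $y$ at $I_k$, or inputs $y\pm(c_+-c_-)/2$ at $J_k^{\pm}$.

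By default $e=0$ and every $I_k$ and $J_k$ is pushed by 0. On each iteration he departs from the default in at most one way: he sets $e=\pm1$, or he pushes one position by some $y\in[-1,1]$. In the latter case $c_\pm=0$ at that position, so all the stopping utilities are feasible.

Let $S_k$ and $S_k'$ be the total pushes at $J_k$ and $I_k$. Let the **gap** $D_k$ be the running total of $(c_+-c_-)/2$ at $J_k$, and define $D_{m+1}$ in the same way at $E$. The lead is then $S_k'$ at $I_k$ and $S_k\pm D_k$ at $J_k^\pm$. Write $p$ and $p_\pm$ for the probabilities of going at $I_k$ and $J_k^\pm$. The moves act as follows.

- Setting $e=\pm1$ changes $D_1$ by $\pm\delta/2$. Setting $e=1$ does not decrease $D_2$.
- Pushing $I_k$ changes no gap.
- Pushing $J_k$ by $y$ gives $J_k^\pm$ the value $-(1-p_\pm)y$. It leaves $D_1,\dots,D_k$ unchanged and changes $D_{k+1}$ by
$$\tfrac12\,p\,(p_+-p_-)\,y.\tag{4}$$

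**Lemma B.** *Fix a coin value $s$. Suppose the stopping utility is always $-1$ at $E^s$ and $+1$ at $E^{-s}$. Let $p^t$ and $\hat y^t$ be the probability of going and the push at $I_m$. Then*
$$2R_1^T\ge-sD_{m+1}-\sum_{t\le T}p^t\hat y^t.$$

**Proof.** Compare with the strategy that stops at $E^{-s}$, goes at $E^s$ and stops at $I_m$. Under coin $-s$ it earns the maximum utility 1. Under coin $s$ it earns the stopping utility $w$ of $I_m$, while player 1 earns at most the value $c_s$ of going at $E^s$. Since $(c_++c_-)/2=w+p^t\hat y^t$, we have $w-c_s=-s(c_+-c_-)/2-p^t\hat y^t$. Summing over $t$ gives the bound. ∎

The stopping utilities at $E^\pm$ do not affect the input of any other information set of player 1.

**Proof of Theorem 2.** Here $m=1$, and we drop the subscripts on $I$, $J$, $S$ and $S'$. Apply Lemma B with $s=-1$, so that $2R_1^T\ge F:=D_2-\sum_tp^t\hat y^t$.

For an even integer $n$ and $\lambda\in(0,1]$, a **loop** has four quarters of $n$ iterations each. In order, these push $I$ by $\lambda/20$, $J$ by $\lambda$, $I$ by $-\lambda/20$, and $J$ by $-\lambda$. Call the loop **good** if $p,p_+\ge0.9$ and $p_-\le0.1$ throughout its second quarter, and $p\le0.1$ throughout its fourth. By (4), a good loop increases $F$ by at least
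$$\lambda n\,(-0.05+0.36+0-0.05)\ge\lambda n/4.$$

In each case below, player 2 begins with a preparation that ends with $S'=0$. He next pushes $I$ by $-\lambda/20$ for $n/2$ iterations, which does not decrease $F$. He then runs as many complete loops as fit and plays the default afterwards. Thus $S'=\lambda n/40$ in second quarters and $S'=-\lambda n/40$ in fourth quarters. If the preparation does not decrease $F$, all loops are good, and they fill at least $T/2$ iterations, then
$$R_1^T\ge\lambda T/64.\tag{5}$$

*(a)* Prepare by setting $e=1$ for $\lfloor T/4\rfloor$ iterations, so that $D_1=\lfloor T/4\rfloor\delta/2$. Take $\lambda=1$ and $n=2\lfloor\delta T/40\rfloor$. During the loops, $0\le S\le n\le\delta T/20$. The leads $S+D_1$, $S-D_1$ and $\pm n/40$ therefore have the required signs and magnitude $\Omega(\delta T)$. For large $T$ all loops are good. They fill at least $3T/4-4.5n\ge T/2$ iterations, so (5) applies.

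*(b)* For two-action regret matching⁺, let $\rho=\|Q\|_2$ and $V=Q_{\rm go}-Q_{\rm stop}$, so that $|V|\le\rho$. If the probability of going is $p$, an input $y$ gives the regret vector $r=((1-p)y,-py)$, which is orthogonal to $Q$. Clipping removes from $\|Q+r\|_2^2$ at most the square of the negative entry of $r$. Hence $\rho^2$ grows by at least the square of the positive entry of $r$, and by at most $y^2$.

Without clipping, $V$ changes by exactly $y$. Clipping with $y>0$ leaves $V=\rho$, and the rule then goes purely as long as its inputs are nonnegative. The case $y<0$ is symmetric.

Prepare in two steps. For $\lfloor T/4\rfloor$ iterations, push $J$ by $+1$ if $p_+\le1/2$ and by $-1$ otherwise. The sets $J^\pm$ behave identically, so $F$ is unchanged. Each iteration adds at least $1/4$ to their $\rho^2$, so they end with $\rho\ge\sqrt T/5$. Then set $e=1$ for $\lfloor T/8\rfloor$ iterations. Since $\rho\le\sqrt T$ always, for large $T$ both rules clip, leaving $V=\pm\rho$ at $J^\pm$.

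Take $\lambda=1/200$ and an even $n$ with $2\sqrt T<n\le3\sqrt T$. At $I$ we always have $\rho\le\lambda\sqrt T/20$. Every first and third quarter thus forces clipping, so $p=1$ in second quarters and $p=0$ in fourth quarters.

At $J^+$, let $\rho_1\ge\sqrt T/5$ be the norm after the preparation. From then on $\rho^2\le\rho_1^2(1+25\lambda^2)$, and the inputs over any interval sum to at most $\lambda n\le15\lambda\rho_1$ in absolute value. Counting from the last time at which $V=\rho$, we obtain $V\ge\rho_1(1-15\lambda)$. Clipping on the other side cannot intervene, since it requires $V+y<0$. Therefore
$$1-p_+\le\frac{Q_{\rm stop}}{Q_{\rm go}}=\frac{\rho^2-V^2}{2Q_{\rm go}^2}\le\frac{15\lambda}{(1-15\lambda)^2}<0.1.$$
Symmetrically, $p_-<0.1$. All loops are good and they fill at least $T/2$ iterations, so (5) applies.

*(c)* Let $s_t$ be the sampled coin, and let $y^t$ and $\hat y^t$ be the pushes at $J$ and $I$. Of the sets $J^\pm$, only $J^{s_t}$ is updated, with input $y^t$. The set $I$ receives $\hat y^t+s_t(p_+-p_-)y^t/2$. Lemma B and (4) concern true expected utilities, so they hold for every sample sequence.

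Take $\lambda=10^{-6}$, $\varrho=\lambda\sqrt T$, $k=\lfloor\lambda T/4\rfloor$, and an even $n\in[200\sqrt T,201\sqrt T]$. Prepare by pushing $J$ by $1$ for $k$ iterations and then by $-\lambda$ for $k/\lambda$ iterations. This returns $S$ to 0. Define
$$U=\sum_{t\le k}s_t,\qquad N_t=\sum_{k<\tau\le t}s_\tau y^\tau,\qquad N_t'=\sum_{k<\tau\le t}s_\tau(p^\tau_+-p^\tau_-)y^\tau/2.$$

Consider the event that all of the following hold:

- $s_1=1$ and $s_2=-1$;
- $\sqrt k\le U\le2\sqrt k$;
- $|N_t|,|N_t'|\le2\varrho$ for all $t\le T$.

Given the first condition, the second has probability above $0.13$ for large $T$, by the central limit theorem. Given the first $k$ samples, $N$ and $N'$ are martingales with increments bounded by λ and $\lambda/2$. By Kolmogorov's maximal inequality, the third condition fails with probability at most $\frac14+\frac1{16}$. The event therefore has probability at least $\frac14\cdot0.13\cdot\frac{11}{16}>\frac1{50}$. Assume it occurs.

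On iterations $3,\dots,k$ we have $p_+=p_-=1$. The only nonzero input at $I$ up to iteration $k$ is $-1/4$, on iteration 2. All three sets thus have $\|R^{k,+}\|_2\le1$. Later inputs have magnitude at most λ, so (2) gives $\|R^{t,+}\|_2\le2\varrho$ for large $T$. Each rule is therefore pure whenever its sampled lead exceeds $2\varrho$ in magnitude.

The sampled leads are $\frac12(S\pm(U+N_t))$ at $J^\pm$ and $S'+N_t'-\frac14$ at $I$. For large $T$ we have $U\ge499\varrho$. During the loops $0\le S\le201\varrho$, and $|S'|\ge5\varrho$ in second and fourth quarters. So all loops are good.

The first $k$ iterations do not decrease $F$. In the rest of the preparation, $p_+=p_-=1$ until $S$ falls to $U+6\varrho$, so $F$ loses only $O(\sqrt T)$. The loops fill at least $0.7T$ iterations. Hence $F\ge0.7\lambda T/16-O(\sqrt T)$, and $R_1^T\ge10^{-8}T$ for large $T$. ∎

**Proof of Theorem 3.** Put
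$$\kappa=\delta^{1/(m+1)},\qquad\varepsilon=\frac{\kappa}{4000(m+1)},\qquad L=\Big\lfloor\frac T{m+1}\Big\rfloor,\qquad\Lambda=2\Big\lfloor\frac{\kappa L}{450}\Big\rfloor.$$
The assumption on $T$ gives
$$16\varepsilon T=\frac{\kappa T}{250(m+1)}\le\Lambda\le\frac{\kappa L}{225}.$$
Suppose, for a contradiction, that $R_1^T\le\varepsilon T$ against every opponent sequence.

*Every rule responds to a lead of Λ.* Let $f$ map the lead to the probability of going at some $I_k$ or $J_k^\pm$. Inputs lie in $[-2,2]$, so the lead stays in $[-\Lambda,\Lambda]$ for the first $\Lambda/2$ iterations.

Let $e=0$ and let every stopping utility be $-1$ throughout. Always going is optimal on each iteration, and player 1 loses at least $(1-f(\Lambda))/2$ on each of the first $\Lambda/2$. Now instead set the stopping utility at this position to $+1$. Stopping there is optimal on each iteration, and she loses at least $f(-\Lambda)/2$ on each of the first $\Lambda/2$. Hence
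$$f(\Lambda)\ge3/4,\qquad f(-\Lambda)\le1/4.\tag{6}$$

*The effect of one circuit.* Fix $k$. Let $f_\pm$ be the functions at $J_k^\pm$, and define
$$P_k(D)=\int_{-4\Lambda}^{4\Lambda}\big(f_+(x+D)-f_-(x-D)\big)\,dx.$$
This function is Lipschitz and nondecreasing. By (6), its derivative is at least 1 almost everywhere on $[-3\Lambda,3\Lambda]$. Also
$$P_k(3\Lambda)\ge\tfrac34\cdot6\Lambda-\big(\tfrac14\cdot6\Lambda+2\Lambda\big)=\Lambda,$$
and likewise $P_k(-3\Lambda)\le-\Lambda$. So $P_k$ has a zero $D_k^*$, and
$$|P_k(D)|\ge\min\{|D-D_k^*|,\Lambda\}\quad\text{for all }D.\tag{7}$$

A **circuit** moves $(S_k,S_k')$ once around the boundary of $[-4\Lambda,4\Lambda]\times[-\Lambda,\Lambda]$ by unit pushes. It starts and ends at $(-4\Lambda,-\Lambda)$, takes $20\Lambda$ iterations, and preserves $D_k$.

Along each edge on which $S_k$ moves, the sum of $p_+-p_-$ is within 1 of $P_k(D_k)$. Indeed, the Riemann sums of the two monotone functions err in the same direction, each by at most 1. Let $f$ be the function at $I_k$. By (4), the change in $D_{k+1}$ is within 1 of
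$$\pm\tfrac12\big(f(\Lambda)-f(-\Lambda)\big)P_k(D_k),$$
where the orientation of the circuit determines the sign. If $|P_k(D_k)|\ge8$, then by (6) one circuit moves $D_{k+1}$ by at least $|P_k(D_k)|/8$, in whichever direction player 2 chooses.

*Amplification.* Let $\nu_k=\kappa^{m+1-k}\Lambda$ and $D_{m+1}^*=0$. Then $8\le\nu_1\le\delta L/2$ and $\nu_1\le\nu_k\le\Lambda$. We run stages $0,\dots,m$, each of at most $L$ iterations, so that stage $k$ ends with
$$|D_{k+1}-D_{k+1}^*|\ge\nu_{k+1}.$$

Stage 0 sets $e=\pm1$ for $L$ iterations, with the sign that moves $D_1$ away from $D_1^*$.

Stage $k\ge1$ first moves $(S_k,S_k')$ from the origin to $(-4\Lambda,-\Lambda)$. It then runs $\lceil8/\kappa\rceil$ circuits, oriented to move $D_{k+1}$ away from $D_{k+1}^*$. By (7), $|P_k(D_k)|\ge\nu_k$, so the circuits move it by at least $\nu_k/\kappa=\nu_{k+1}$ in total. The stage lasts $5\Lambda+20\Lambda\lceil8/\kappa\rceil\le225\Lambda/\kappa\le L$ iterations.

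Player 2 plays the default on the remaining iterations. At the end, $|D_{m+1}|\ge\Lambda$ and $S_m'=-\Lambda$. For the monotone function $f$ at $I_m$, we have $f(x)(x'-x)\le\int_x^{x'}f$ for all $x,x'$. Therefore
$$\sum_tp^t\hat y^t\le\int_0^{-\Lambda}f\le0.$$
The construction is deterministic and independent of the stopping utilities at $E^\pm$. We may therefore fix $s$ in advance so that $-sD_{m+1}\ge\Lambda$. Lemma B then gives $R_1^T\ge\Lambda/2\ge8\varepsilon T$, a contradiction. ∎

## Appendix C

In this section we prove Theorems 4 and 5.

A **block** of $J\in\mathcal I_i$ is a nonempty union $Y$ of members of $\breve{\mathcal P}(J)$. Its **height** is the greatest length of $X_i(z[Y],z)$ over $z\in Z_Y$. By condition 4 of Definition 1, all blocks of $J$ have the same height. Put
$$\bar q^t(Y)=\sum_a\sigma^t(J,a)\,q^t(Y,a),$$
and note that $|q^t(Y,a)|\le1$.

Two blocks $Y\subseteq J$ and $Y'\subseteq J'$ are **matched** if some bijection $\phi:Z_Y\to Z_{Y'}$, some injective ψ and some $\ell>0$ satisfy conditions 1–4 with $Y,Y'$ in place of $\breve I,\breve I'$. Matched blocks have the same actions and height, and $\mu(Y)=\ell\mu(Y')$.

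For an action $a$ and $K\in\mathcal I_i$, let $Y_{a,K}$ be the set of histories in $K$ whose previous move by player $i$ was $a$, taken in $Y$. Since $\breve\Gamma$ has perfect recall, each nonempty $Y_{a,K}$ is a block.

**Lemma C.** *Let $Y$ and $Y'$ be matched. Then each nonempty $Y_{a,K}$ is matched with $Y'_{a,\psi(K)}$ and has smaller height than $Y$. For any set $\mathcal T$ of iterations,*
$$\Big|\sum_{t\in\mathcal T}\big(q^t(Y,a)-q^t(Y',a)\big)\Big|\le\max\Big\{\delta|\mathcal T|,\ \max_K\Big|\sum_{t\in\mathcal T}\big(\bar q^t(Y_{a,K})-\bar q^t(Y'_{a,\psi(K)})\big)\Big|\Big\}.$$

**Proof.** The set $Z_{Y_{a,K}}$ consists of those $z\in Z_Y$ for which $X_i(z[Y],z)$ begins with $(J,a),(K,\cdot)$. By condition 4 and the injectivity of ψ, the map φ sends it onto $Z_{Y'_{a,\psi(K)}}$. This proves the first statement.

Let $Z_a$ be the set of $z\in Z_Y$ whose sequence is just $(J,a)$. Then
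$$q^t(Y,a)=\sum_{z\in Z_a}\frac{\pi_{-i}^{\sigma^t}(z)}{\mu(Y)}\,u_i(z)+\sum_K\frac{\mu(Y_{a,K})}{\mu(Y)}\,\bar q^t(Y_{a,K}).$$
By conditions 2 and 3, the expansion for $Y'$ has the same coefficients. The bound now follows from condition 1, the inequality $\pi_{-i}^{\sigma^t}(z)\le\pi_c(z)$, and
$$\sum_{z\in Z_a}\pi_c(z)+\sum_K\mu(Y_{a,K})\le\mu(Y).\qquad∎$$

We use two further facts.

**Averaging.** For a block $Y$ of $J$, both $q^t(Y)$ and $q^t(J)$ are averages of the vectors $q^t(\breve J)$, $\breve J\in\breve{\mathcal P}(J)$, with weights independent of $t$. Any two such $\breve J$ are matched. So a bound $b$ on $\|\sum_{t\in\mathcal T}(q^t(Y)-q^t(Y'))\|_\infty$, valid for all matched blocks of a given height, also holds for $Y$ and $J$. By the triangle inequality, the bound $3b$ holds for $J$ and $J'$.

**The Hedge potential.** Let $\Phi(Q)=\eta^{-1}\ln\big(|A(J)|^{-1}\sum_ae^{\eta Q_a}\big)$. This function is 1-Lipschitz in $\|\cdot\|_\infty$ and lies between $\max_aQ_a-\eta^{-1}\ln|A(J)|$ and $\max_aQ_a$. Its gradient is Hedge's strategy, and is $2\eta$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Jensen's inequality and Hoeffding's lemma, applied on each iteration, give
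$$0\le\Phi\Big(\sum_{\tau\le t}q^\tau(J)\Big)-\sum_{\tau\le t}\bar q^\tau(J)\le\frac{\eta t}2.\tag{8}$$

**Proof of Theorem 4.** Let $\theta=49\,\delta^{1/(m+1)}$, so that $\eta=1/(\theta T)\le\delta$. If $\theta\ge1$, the result follows from (1) and $|q^t|\le1$. Assume $\theta<1$, and set
$$\alpha_h=7^{h-1}\delta\,\theta^{-\lfloor h/2\rfloor},\qquad\beta_h=7^{h-1}\delta\,\theta^{-\lfloor(h-1)/2\rfloor}.$$
Both sequences increase, and $\delta\le\beta_h\le\alpha_h$.

We claim that matched blocks of height at most $h$ satisfy, for all $t\le T$,
$$\|q^t(Y)-q^t(Y')\|_\infty\le\alpha_h,\qquad\Big\|\sum_{\tau\le t}\big(q^\tau(Y)-q^\tau(Y')\big)\Big\|_\infty\le\beta_hT.$$
For $h=1$ this is Lemma C. Assume it for $h$, and take matched blocks $Y\subseteq J$ and $Y'\subseteq J'$ of height at most $h$.

By averaging, the cumulative vectors at $J$ and $J'$ differ by at most $3\beta_hT$. Hence $\|\sigma^t(J)-\sigma^t(J')\|_1\le6\beta_h/\theta$, and
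$$|\bar q^t(Y)-\bar q^t(Y')|\le\alpha_h+6\beta_h/\theta\le\alpha_{h+1}.$$
Averaging also gives $|\bar q^t(Y)-\bar q^t(J)|\le\alpha_h$, and the same for $Y'$ and $J'$. Applying (8) at $J$ and $J'$,
$$\Big|\sum_{\tau\le t}\big(\bar q^\tau(Y)-\bar q^\tau(Y')\big)\Big|\le(2\alpha_h+3\beta_h+\eta/2)T\le7\alpha_hT=\beta_{h+1}T.$$
Lemma C now gives the claim for $h+1$.

Merged sets have height at most $d$. By (8), the claim and averaging, every $\breve I\in\breve{\mathcal P}(I)$ satisfies
$$\frac{R^T(\breve I,a)}{T\mu(\breve I)}\le\theta\ln|A_i|+\frac\eta2+2\alpha_d.$$
Since $d-1\le2m$, we have $\alpha_d\le49^m\delta\,\theta^{-m}=\theta/49$. The right side is therefore at most $\theta(2+\ln|A_i|)$. Summing by (1) completes the proof. ∎

**Proof of Theorem 5.** An information set of height $h$ divides time into **epochs** of $n^{h-1}$ iterations, where heights above $d$ are treated as $d$. It holds its strategy fixed during each epoch and then feeds the epoch's average of $q^t(J)$ to Hedge with step $n^{-1/2}$. It restarts after every **run** of $n$ epochs.

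Let $\zeta=(1+\ln|A_i|)/\sqrt n$. By (8), applied to the epoch averages, over each run
$$\max_a\operatorname{avg}q^t(J,a)-\zeta\le\operatorname{avg}\bar q^t(J)\le\max_a\operatorname{avg}q^t(J,a).\tag{9}$$

Define $b_1=\delta$ and $b_{h+1}=5b_h+\zeta$. We claim that for matched blocks of height $h\le d$, the epoch averages of $q^t(Y)$ and $q^t(Y')$ differ by at most $b_h$. For $h=1$ this is Lemma C.

Suppose the claim holds up to height $h<d$, and take matched blocks of height $h'\le h$. Their strategies are constant on epochs. By averaging, the epoch averages of $\bar q^t(Y)$ and $\bar q^t(J)$ therefore differ by at most $b_{h'}$, and likewise for $Y'$ and $J'$. By (9), the run averages of $\bar q^t(J)$ and $\bar q^t(J')$ differ by at most $3b_{h'}+\zeta$. So the run averages of $\bar q^t(Y)$ and $\bar q^t(Y')$ differ by at most $b_{h'+1}\le b_{h+1}$. These runs tile each epoch of height $h+1$, and Lemma C proves the claim there.

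Finally, (9), the claim and averaging give
$$\frac{R^T(\breve I,a)}{T\mu(\breve I)}\le\zeta+2b_d\le5^d(\delta+\zeta).$$
Summing by (1), with $\sqrt n=T^{1/(2d)}$, completes the proof. ∎
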